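\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\SIP}{\mathbf{SIP}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Iteration complexity of the simple inverse power method\\ for balanced graph cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao and Yang proved that their simple inverse power ($\SIP$) method for the balanced graph cut, and its ternary extension $\SIP_\theta$, reach a local minimizer after finitely many iterations. We bound the number of iterations. On a graph with $n$ vertices, integer edge weights and largest weighted degree $d_{\max}$, $\SIP$ needs $O(nd_{\max}\log(nd_{\max}))$ iterations for Sparsest cut, and this is optimal up to logarithmic factors. For Cheeger cut the upper bound is multiplied by the number of distinct degrees. We also treat general vertex weights and $\theta<1$. For Sparsest cut with arbitrary real edge weights, the worst case depends on the parity of $n$. If every vertex has a bounded number of neighbors and $n$ is even, then $O(n^3\log n)$ iterations suffice for all weights and all $\theta$. If $n$ is odd, then $\SIP$ may need $3^{n/48}$ iterations although no vertex has more than six neighbors.
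\end{abstract}

\section{Introduction}

Let $G=(V,E,w,\mu)$ be an undirected graph on $V=\{1,\dots,n\}$ without isolated vertices, with positive edge weights $w_{ij}$ and positive vertex weights $\mu_i$. The balanced cut problem asks for
\begin{equation}\label{eq:h}
h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{\cut(S)}{m(S)},\qquad m(S)=\min\{\vol(S),\vol(V\setminus S)\}.
\end{equation}
Here $\vol(S)=\sum_{i\in S}\mu_i$, $w(A,A')$ is the weight of the edges between disjoint sets $A$ and $A'$, and $\cut(S)=w(S,V\setminus S)$. Write $d_i=\sum_jw_{ij}$ and $e=\sum_id_i$. The choice $\mu_i=d_i$ gives Cheeger cut and $\mu_i=1$ gives Sparsest cut.

Shao and Yang \cite{SY} approach \eqref{eq:h} by minimizing, for $\theta\in(0,1]$ and nonconstant $\vec x\in\mathbb R^n$,
\begin{equation}\label{eq:T}
T(\vec x)=\frac{P(\vec x)}{N(\vec x)},\qquad
P(\vec x)=\theta e\|\vec x\|_\infty+(1-\theta)\sum_id_i|x_i|-I^+(\vec x),
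\end{equation}
where
\[
I^+(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i+x_j|,\qquad N(\vec x)=\min_{c\in\mathbb R}\sum_i\mu_i|x_i-c|.
\]
The minimum is $h(G)$ for $\theta=1$, and it is their ternary valued $\theta$-balanced cut for $\theta<1$. Put
\[
H_r=I^++rN,\qquad L(\vec y,\vec s)=\theta e\|\vec y\|_\infty+(1-\theta)\sum_id_i|y_i|-\langle\vec y,\vec s\rangle .
\]
Up to scaling, their method $\SIP_\theta$ is the iteration
\begin{equation}\label{eq:sip}
r^k=T(\vec x^k),\qquad \vec s^k\in\partial H_{r^k}(\vec x^k),\qquad
\frac{\vec x^{k+1}}{\|\vec x^{k+1}\|_1}\in\argmin_{\|\vec y\|_1\le1}L(\vec y,\vec s^k),
\end{equation}
and $\SIP=\SIP_1$. The inner problem has a closed-form solution, and $\vec x^{k+1}$ is taken nonconstant and ternary, that is, in $\{-1,0,1\}^n$. Their main result \cite[Theorem 3.5]{SY} is that, with boundary-detected subgradients, \eqref{eq:sip} arrives at a local minimizer of $T$ after finitely many iterations.

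The proof rests on the finiteness of the set of ternary vectors. It therefore gives $3^n$ iterations in general. For integer weights, counting the values of $T$ gives $O(e\,\vol(V))$ when $\theta=1$ and $O(e^2\vol(V))$ otherwise. To our knowledge nothing better has been proved. The related methods for maxcut \cite{SZZ} and for directed conductance \cite{SYY} have local convergence theorems of the same qualitative kind. The inverse power method \cite{HB,CSZ}, its proximal form \cite{JSH} and the recent dual-norm power method \cite{LFT} work with a different quotient, and they aim at nonlinear eigenvectors instead of local minimizers. Iteration bounds are available for Dinkelbach's scheme when the parametric subproblem is solved exactly \cite{Radzik,FLGM}. For \eqref{eq:h} that subproblem is NP-hard, and \eqref{eq:sip} only linearizes it.

Let $\NN$ be the number of indices $k$ for which $\vec x^k$ is \emph{not} a local minimizer of $T$, so that a local minimizer appears within $\NN$ iterations. For $\SIP$ with integer edge weights we prove
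\begin{equation}\label{eq:intro1}
\NN=O(nd_{\max}\log e)\ \text{ for Sparsest cut},\qquad
\NN=O(\kappa_d\,nd_{\max}\log e)\ \text{ for Cheeger cut},
\end{equation}
where $\kappa_d$ is the number of distinct values among the $d_i$. Both are cases of Theorem~\ref{thm:sip}, which allows real vertex weights, for which $T$ may take exponentially many values. Theorem~\ref{thm:theta} covers $\theta<1$. For Sparsest cut with \emph{arbitrary real} edge weights, any $\theta$, and at most $\Delta$ neighbors per vertex, Theorem~\ref{thm:real} gives
\begin{equation}\label{eq:intro2}
\NN=O(2^\Delta n^2|E|\log n)\qquad\text{if $n$ is even}.
\end{equation}
This is strongly polynomial for $\Delta=O(\log n)$. Local search for maxcut, in contrast, takes exponential time already for $\Delta=4$ \cite{MT,MS}. The difference comes from the quotient. The gain of a move is proportional to the distance from $r^k$ to a threshold in a short list, and the move shifts $r^k$ by a polynomial fraction of that distance. Hence $r^k$ cannot stay long near any threshold. These upper bounds are our first contribution.

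Our second contribution is a family of instances that shows their sharpness (Theorem~\ref{thm:lower}). The graphs have odd order, $\Delta\le6$ and equal weighted degrees, and every run of $\SIP$ from a given cut has
\begin{equation}\label{eq:intro3}
\NN=\Omega(nd_{\max}/\log d_{\max})
\end{equation}
for both Cheeger cut and Sparsest cut. Within the family, $d_{\max}$ ranges from a constant to $2^{\Theta(n)}$. Thus the factor $nd_{\max}$ in \eqref{eq:intro1} is right up to logarithms, and \eqref{eq:intro2} fails by an exponential factor for odd $n$. The construction starts from the maxcut gadget of Michel and Scott \cite{MS}. The idea of using bisections of odd order as hard instances for single flips is due to Manthey, Morawietz, van Rhijn and Sommer \cite{MMRS}, whose graphs have unbounded $\Delta$.

Section~\ref{sec:disc} describes local minimizers and subgradient selections through one-vertex moves. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} builds the hard instances, and Section~\ref{sec:concl} lists what remains open. We write $M=\vol(V)$ and $d(S)=\sum_{i\in S}d_i$. All implied constants are absolute. We assume that $\vec x^0$ is ternary and nonconstant; any other nonconstant start costs one more iteration.

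\section{Equivalent discrete conditions}\label{sec:disc}

For a nonzero ternary $\vec x$, let $V_1$, $V_2$ and $Z$ be the sets where it equals $1$, $-1$ and $0$. Direct evaluation gives
\begin{equation}\label{eq:PN}
P(\vec x)=\theta d(Z)+2w(V_1,V_2)\in[0,e],\qquad N(\vec x)=m(V_1)+m(V_2),
\end{equation}
and $\mu_{\min}\le N(\vec x)\le M$ if $\vec x$ is nonconstant. The functions $I^+$, $N$ and $H_r$ ($r\ge0$) are convex and one-homogeneous. For such a function $H$, a vector $\vec s$ lies in $\partial H(\vec x)$ exactly when $\langle\cdot,\vec s\rangle\le H$ with equality at $\vec x$. Hence, for $r=T(\vec x)$ and $\vec s\in\partial H_r(\vec x)$,
\begin{equation}\label{eq:major}
L(\vec x,\vec s)=0,\qquad L(\vec y,\vec s)\ge P(\vec y)-rN(\vec y)\quad\text{for all }\vec y,
\end{equation}
with equality exactly when $\vec s\in\partial H_r(\vec y)$.

Let $\vec x$ be ternary and nonconstant. A \emph{move} from $\vec x$ is a nonzero ternary $\vec y$ with $\|\vec y-\vec x\|_1=1$. Its \emph{gain} is
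\begin{equation}\label{eq:gain}
\gamma=rN(\vec y)-P(\vec y)=r\bigl(N(\vec y)-N(\vec x)\bigr)-\bigl(P(\vec y)-P(\vec x)\bigr),\qquad r=T(\vec x),
\end{equation}
and it is \emph{improving} if $\gamma>0$. A move at vertex $i$ changes one of $V_1,V_2$ from some $S$ to $S\cup\{i\}$, or back, and leaves the other part, say $A$, unchanged. By \eqref{eq:PN},
\begin{equation}\label{eq:dP}
P(\vec y)-P(\vec x)=\pm\bigl(\theta d_i-2w(\{i\},A)\bigr),\qquad |N(\vec y)-N(\vec x)|\le\mu_i .
\end{equation}
Call the move \emph{crossing} if $\vol(S)<M/2<\vol(S)+\mu_i$. Then
\begin{equation}\label{eq:dN}
\begin{aligned}
|N(\vec y)-N(\vec x)|&=\mu_i&&\text{for a non-crossing move},\\
m(S)+m(S\cup\{i\})&=M-\mu_i&&\text{for a crossing move}.
\end{aligned}
\end{equation}

Every move from $\vec x$ lies in the cone
\[
C(\vec x)=\Bigl\{\vec y:\ x_iy_i\ge\max_{j\in Z}|y_j|\ \text{ for all }i\notin Z\Bigr\},\qquad\max\emptyset:=0 .
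\]
This cone also contains the neighborhood $\{\vec y:\|\vec y/\|\vec y\|_\infty-\vec x\|_\infty<\frac12\}$ of \cite[Theorem 3.5]{SY}, and it is a whole closed orthant if $Z=\emptyset$. The next two lemmas put the local argument of \cite{SY} in the form we need.

\begin{lemma}\label{lem:cone}
If $\vec y\in C(\vec x)$ and $r\ge0$, then $\partial H_r(\vec x)\cap\partial H_r(\vec y)\ne\emptyset$.
\end{lemma}

\begin{proof}
For all $i,j$ we have $(x_i+x_j)(y_i+y_j)\ge0$ and $(x_i-x_j)(y_i-y_j)\ge0$. The first inequality gives $I^+(\vec x+\vec y)=I^+(\vec x)+I^+(\vec y)$. By the second, one ordering of $V$ sorts $\vec x$, $\vec y$ and $\vec x+\vec y$. The same vertex then supplies a weighted median of all three vectors, and $N(\vec x+\vec y)=N(\vec x)+N(\vec y)$. So any $\vec s\in\partial H_r(\vec x+\vec y)$ has $\langle\vec x,\vec s\rangle+\langle\vec y,\vec s\rangle=H_r(\vec x)+H_r(\vec y)$, which forces equality term by term.
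\end{proof}

\begin{lemma}\label{lem:local}
For a nonconstant ternary $\vec x$ the following are equivalent: {\rm(i)} $\vec x$ has no improving move; {\rm(ii)} $T(\vec y)\ge T(\vec x)$ for all nonconstant $\vec y\in C(\vec x)$; {\rm(iii)} $\vec x$ is a local minimizer of $T$.
\end{lemma}

\begin{proof}
Let $r=T(\vec x)$. Assume (i), take any $\vec s\in\partial H_r(\vec x)$, and put $l_i=x_is_i-(1-\theta)d_i$ for $i\notin Z$. The identity $L(\vec x,\vec s)=0$ says $\sum_{i\notin Z}l_i=\theta e$. By \eqref{eq:major}, $L(\vec y,\vec s)\ge0$ for every move $\vec y$. This gives $|s_j|\le(1-\theta)d_j$ for $j\in Z$ and $l_i\ge0$ for $i\notin Z$. (If $i$ is the only vertex outside $Z$, then $l_i=\theta e$.) Therefore
\[
L(\vec y,\vec s)\ge\theta e\|\vec y\|_\infty-\sum_{i\notin Z}l_i|y_i|\ge0\quad\text{for all }\vec y\in\mathbb R^n.
\]
For $\vec y\in C(\vec x)$, choose $\vec s$ by Lemma~\ref{lem:cone}. Then $P(\vec y)-rN(\vec y)=L(\vec y,\vec s)\ge0$, which is (ii).

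Since $C(\vec x)$ is a neighborhood of $\vec x$, (ii) implies (iii). Finally, let $\vec y$ be an improving move and choose $\vec s$ by Lemma~\ref{lem:cone}. The convex function $L(\cdot,\vec s)$ vanishes at $\vec x$ and is negative at $\vec y$, so it is negative on the segment $(\vec x,\vec y]$. By \eqref{eq:major}, $T<r$ there, and (iii) fails.
\end{proof}

Call iteration $k$ \emph{active} if $\vec x^k$ has an improving move. By Lemma~\ref{lem:local}, $\NN$ is the number of active iterations.

\begin{definition}\label{def:bd}
The subgradients in \eqref{eq:sip} are \emph{boundary-detected} if for every active $k$ there is an improving move $\vec y^k$ from $\vec x^k$ with $\vec s^k\in\partial H_{r^k}(\vec y^k)$. We denote its gain by $\gamma^k$. They are \emph{integral} if always $\vec s^k=\vec u^k+r^k\vec v^k$ with $\vec u^k\in\partial I^+(\vec x^k)\cap\mathbb Z^n$ and $\vec v^k\in\partial N(\vec x^k)$.
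\end{definition}

From now on all runs use boundary-detected subgradients. The choice of the improving move and all tie-breaking are arbitrary.

\begin{remark}\label{rem:rule}
By Lemma~\ref{lem:cone}, the condition on a move at $i$ says that $s_i^k$ is the endpoint $b_i$ of the interval $(\partial H_{r^k}(\vec x^k))_i$ in the direction of the move. This is the property for which the rule of \cite[Section 3.2]{SY} is designed, and on which the proof of \cite[Theorem 3.4]{SY} relies. There a vertex $i\notin Z$ is detected when $x_ib_i<0$. We use the test $x_ib_i<(1-\theta)d_i$, which is the same for $\theta=1$, and which is needed for $\theta<1$ to detect every improving move. The rule of \cite{SY} forms $u_i^k$ from the $w_{ij}$ with coefficients in $\{0,\pm1\}$, so it is integral when the edge weights are integers.
\end{remark}

\section{Iteration complexity}\label{sec:upper}

One iteration may change many vertices, and it may even reset to zero a vertex that has no improving move. We therefore follow the values $r^k$ and not the vertices.

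\subsection{Descent and threshold counting}

\begin{lemma}\label{lem:descent}
For every $k$ and every $\vec y\in[-1,1]^n$,
\[
-L(\vec y,\vec s^k)\le n\mu_{\max}(r^k-r^{k+1}).
\]
In particular, $\{r^k\}$ is nonincreasing, and $0<\gamma^k\le n\mu_{\max}(r^k-r^{k+1})$ for every active $k$.
\end{lemma}

\begin{proof}
Let $-\tau\le0$ be the minimum in \eqref{eq:sip}. By homogeneity, $-L(\vec y,\vec s^k)\le\tau\|\vec y\|_1\le n\tau$. By \eqref{eq:major},
\[
(r^k-r^{k+1})N(\vec x^{k+1})\ge-L(\vec x^{k+1},\vec s^k)=\tau\|\vec x^{k+1}\|_1 .
\]
Since $0<N(\vec x^{k+1})\le\mu_{\max}\|\vec x^{k+1}\|_1$, we get $\tau\le\mu_{\max}(r^k-r^{k+1})$. For active $k$ we have $\gamma^k=-L(\vec y^k,\vec s^k)$.
\end{proof}

A \emph{scale} is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

\begin{lemma}\label{lem:count}
Let $\rho\in\mathbb R$ and $A,\Lambda\ge1$. Suppose that the nonzero numbers $|r^k-\rho|$ meet at most $\Lambda$ scales. Then at most $5A\Lambda$ active iterations satisfy $|r^k-\rho|\le A(r^k-r^{k+1})$.
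\end{lemma}

\begin{proof}
At most one active iteration has $r^k=\rho$. Among the others, fix the sign of $r^k-\rho$ and the scale $[2^j,2^{j+1})$ of its absolute value. These $r^k$ lie in an interval of length $2^j$, and each is followed by a drop of at least $2^j/A$. So there are at most $A+1$ of them. The total is at most $1+2\Lambda(A+1)\le5A\Lambda$.
\end{proof}

To bound $\Lambda$ for real data we use a variant of a lemma of Goemans, known from Radzik's analysis of Newton's method \cite{Radzik}. We include a proof.

\begin{lemma}\label{lem:scales}
Let $\vec c\in\mathbb R^p$, $t_0>0$, $R\ge1$, and let $Q\ge\max\{p,2\}$ be an integer. The nonzero numbers $|\langle\vec z,\vec c\rangle|/t$ with $\vec z\in\mathbb Z^p$, $\|\vec z\|_\infty\le Q$ and $t\in[t_0,Rt_0]$ meet $O(p\log(QR))$ scales.
\end{lemma}

\begin{proof}
Among the positive values of $\langle\vec z,\vec c\rangle$, let $f_1$ be the smallest, and let $f_{j+1}$ be the smallest that is at least $Qf_j$, as long as there is one. The intervals $[f_j,Qf_j)$ cover all these values, so it suffices to show that there are fewer than $7p$ of the $f_j$.

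Otherwise write $f_j=\langle\vec z_j,\vec c\rangle$ for $j\le7p$, and form the $Q^{7p}$ vectors $\sum_j\varepsilon_j\vec z_j$ with $\varepsilon_j\in\{0,\dots,Q-1\}$. They have distinct inner products with $\vec c$, because $(Q-1)\sum_{i<j}f_i<f_j$. Their entries are integers of absolute value at most $7pQ^2\le7Q^3$. This is impossible, since $(14Q^3+1)^p<Q^{7p}$.
\end{proof}

\subsection{Integer edge weights}

Let $\kappa$ be the number of distinct vertex weights, and put
\[
\lambda=\max_i\frac{d_i}{\mu_i},\qquad \varrho=\lambda\mu_{\max}.
\]
For both Cheeger cut and Sparsest cut, $\varrho=d_{\max}$.

\begin{theorem}[$\SIP$: iteration bound]\label{thm:sip}
Let $\theta=1$, let the edge weights be integers, and let the subgradients be integral. For arbitrary positive real vertex weights,
\[
\NN=O\bigl(\kappa^2n\varrho\log(n\varrho)\bigr).
\]
Moreover, $\NN=O(nd_{\max}\log e)$ for Sparsest cut and $\NN=O(\kappa_d\,nd_{\max}\log e)$ for Cheeger cut.
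\end{theorem}

\begin{proof}
Fix an active $k$ and drop the superscript. Let the move $\vec y$ be at vertex $i$, and put $\delta=n\mu_{\max}(r^k-r^{k+1})$. We first find an integer $a$ and a number $b\in\{\mu_i,M-\mu_i\}$ with
\begin{equation}\label{eq:thr}
|br-a|\le2\delta,\qquad |a|\le\min\{3e,6\lambda b\}.
\end{equation}
If the move is non-crossing, then \eqref{eq:gain}--\eqref{eq:dN} give $\gamma=|\mu_ir-a|$ with an integer $a$ such that $|a|\le d_i\le\lambda\mu_i$. So \eqref{eq:thr} follows from Lemma~\ref{lem:descent}.

Suppose that the move is crossing. By the symmetry $\vec x\mapsto-\vec x$ we may assume that it changes $V_1$. Then
\begin{equation}\label{eq:cross}
\gamma=r(M-\mu_i)-2r\,m(V_1)-\bigl(P(\vec y)-P(\vec x)\bigr).
\end{equation}
The term $m(V_1)$ may take exponentially many values, so we eliminate it. Let $\vec z$ and $\vec z'$ arise from $\vec x$ by replacing all zeros by $-1$ and by $1$, respectively. Then $\vec z+\vec z'=2\vec x$, $N(\vec z)=2m(V_1)$ and $N(\vec z')=2m(V_2)$. Hence
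\[
\langle\vec z,\vec v\rangle+\langle\vec z',\vec v\rangle=2N(\vec x)=N(\vec z)+N(\vec z'),
\]
which forces $\langle\vec z,\vec v\rangle=2m(V_1)$. It follows that
\begin{equation}\label{eq:Lz}
L(\vec z,\vec s)=e-\langle\vec z,\vec u\rangle-2r\,m(V_1).
\end{equation}
Also $L(\vec z,\vec s)+L(\vec z',\vec s)=2L(\vec x,\vec s)=0$. Applying Lemma~\ref{lem:descent} to $\vec z$ and to $\vec z'$ gives $|L(\vec z,\vec s)|\le\delta$. Subtracting \eqref{eq:Lz} from \eqref{eq:cross}, we obtain
\[
|(M-\mu_i)r-a|\le2\delta,\qquad a=e-\langle\vec z,\vec u\rangle+P(\vec y)-P(\vec x)\in\mathbb Z .
\]
Since $|u_j|\le d_j$ for all $j$, we have $|a|\le3e$. Since $d_i\le e/2$, we have $e\le2(e-d_i)\le2\lambda(M-\mu_i)$. This proves \eqref{eq:thr}.

Next we count scales. For a pair $(a,b)$ as in \eqref{eq:thr} and any $k$,
\begin{equation}\label{eq:diff}
r^k-\frac ab=\frac{bP(\vec x^k)-aN(\vec x^k)}{bN(\vec x^k)}.
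\end{equation}
The numerator is an integer combination of the $\kappa$ distinct vertex weights, with coefficients at most $7en$ in absolute value. The denominator lies in $[b\mu_{\min},bM]$. From $\varrho\ge d_{\max}$ and $\varrho\ge\mu_{\max}/\mu_{\min}$ we get $e\le n\varrho$ and $M/\mu_{\min}\le n\varrho$. By Lemma~\ref{lem:scales} we may take $\Lambda=O(\kappa\log(n\varrho))$. For Cheeger cut and Sparsest cut the numerator is an integer of absolute value at most $4e^2$, and $M\le e$. The lemma with $p=1$ then gives $\Lambda=O(\log e)$.

Finally, there are at most $2\kappa$ values of $b$. Each has $\lambda b\ge1$, so it comes with at most $13\lambda b$ values of $a$. By Lemma~\ref{lem:count} with $\rho=a/b$ and $A=2n\mu_{\max}/b\ge1$, each pair serves at most $10n\mu_{\max}\Lambda/b$ active iterations. The factor $b$ cancels, and $\NN\le260\,\kappa n\varrho\Lambda$. All three bounds follow.
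\end{proof}

\begin{remark}
The factor $n\mu_{\max}$ comes from the $\ell_1$ ball in \eqref{eq:sip}. If $\vec x^{k+1}$ is instead a nonconstant ternary minimizer of $L(\cdot,\vec s^k)$ over $[-1,1]^n$, then Lemma~\ref{lem:descent} holds with $M$ in place of $n\mu_{\max}$, because $N(\vec x^{k+1})\le M$. For Cheeger cut the same proof then gives $\NN=O(\kappa_d\,e\log e)$. As $\kappa_d\le\sqrt{2e}$, this is $O(e^{3/2}\log e)$ for every degree sequence.
\end{remark}

For general $\theta$, let $\eta$ be the smallest nonzero number of the form $|\theta d_i-2j|$ with $i\in V$ and $j\in\mathbb Z$.

\begin{theorem}[$\SIP_\theta$: iteration bound]\label{thm:theta}
If the edge and vertex weights are integers, then for every $\theta\in(0,1]$,
\[
\NN=O\Bigl(n\mu_{\max}d_{\max}\bigl(\kappa_d\log(2\mu_{\max})\log(eM)+\eta^{-1}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:gain} and \eqref{eq:dP}, an active iteration has $\gamma^k=|br^k-a|$ with $b\in\{0,1,\dots,\mu_{\max}\}$ and $a=\pm(\theta d_i-2j)$ for an integer $0\le j\le d_i$. There are at most $4\kappa_dd_{\max}$ values of $a$.

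Let $b\ge1$. The numerator in \eqref{eq:diff} is an integer combination of $1$ and $\theta$ with coefficients at most $2eM$ in absolute value, and $1\le N(\vec x^k)\le M$. So $\Lambda=O(\log(eM))$ by Lemma~\ref{lem:scales}. By Lemmas~\ref{lem:descent} and~\ref{lem:count}, the pair $(a,b)$ serves at most $5n\mu_{\max}\Lambda/b$ iterations. Summing over $a$ and $b$ gives the first term.

If $b=0$, then \eqref{eq:dN} shows that the move is crossing and $m(S)=m(S\cup\{i\})=(M-\mu_i)/2\ge n/4$. Hence $r^k\le4e/n\le4d_{\max}$. Each such iteration has $\gamma^k\ge\eta$ and lowers $r^k$ by at least $\eta/(n\mu_{\max})$. There are thus at most $4n\mu_{\max}d_{\max}/\eta$ of them.
\end{proof}

If $\theta$ is a fraction with denominator $q$, then $\eta^{-1}\le q$. In the experiments of \cite{SY}, $\theta$ is uniform on $[0.3,0.8]$. For $\varepsilon\le1$, each value of $d_i$ then contributes at most $d_i+1$ intervals of length $2\varepsilon/d_i$ to the event $\eta<\varepsilon$, so this event has probability at most $8\kappa_d\varepsilon$. In particular, on unweighted graphs of bounded degree and for fixed $\theta$, Theorem~\ref{thm:theta} gives $O(n\log n)$ iterations for both cuts, whereas counting values gives $O(n^3)$.

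\subsection{Real edge weights}

Suppose that every vertex has at most $\Delta$ neighbors. A vertex then sees at most $2^\Delta$ values of $w(\{i\},A)$. Els\"asser and Tscheuschner \cite{ET} combined this observation with random weights in their smoothed analysis of maxcut. Here no randomness is needed.

\begin{theorem}[$\SIP_\theta$: strongly polynomial local convergence]\label{thm:real}
Consider Sparsest cut with arbitrary positive real edge weights and any $\theta\in(0,1]$. If $n$ is even, then
\[
\NN=O(2^\Delta n^2|E|\log n).
\]
If $n$ is odd, the same bound holds for the number of active iterations at which neither $V_1$ nor $V_2$ has size $(n\pm1)/2$.
\end{theorem}

\begin{proof}
A crossing move requires $|S|<n/2<|S|+1$. In both cases, therefore, the iterations to be counted have non-crossing moves. By \eqref{eq:gain}--\eqref{eq:dN} and Lemma~\ref{lem:descent}, they satisfy
\[
\gamma^k=|r^k-\rho|\le n(r^k-r^{k+1}),\qquad \rho=\pm\bigl(\theta d_i-2w(\{i\},A)\bigr),
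\]
for a vertex $i$ and a set $A$ of its neighbors. There are at most $2^{\Delta+1}n$ such thresholds $\rho$.

For each of them, $r^k-\rho=(P(\vec x^k)-\rho N(\vec x^k))/N(\vec x^k)$, where $N(\vec x^k)\in\{1,\dots,n\}$. By \eqref{eq:PN}, the numerator is an integer combination of the $2|E|$ numbers $w_{ij}$ and $\theta w_{ij}$, with coefficients at most $2n+2$ in absolute value. Lemma~\ref{lem:scales} with $p=2|E|$, $Q=2n^2$ and $R=n$ gives $\Lambda=O(|E|\log n)$. By Lemma~\ref{lem:count}, each threshold serves $O(n|E|\log n)$ iterations.
\end{proof}

\begin{remark}[discrete local optima]\label{rem:flip}
Let $\theta=1$ and let $\vec x$ be binary, with value $r$. If $S'$ is a side of the cut obtained by flipping $i$, then the move at $i$ has gain $\gamma=r\,m(S')-\cut(S')$. So the binary local minimizers are the cuts that no single flip improves. At an inactive iteration the tie rule of \cite[Section 3.1]{SY} returns a binary vector. Of two consecutive inactive iterates the second is thus flip-optimal, and the conclusion of \cite[Theorem 3.6]{SY} is reached within $2\NN+1$ iterations.

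An improving flip lowers $r$ by $\gamma/m(S')$, which is at least $\gamma/n$ for Sparsest cut. Hence, for even $n$, the proof of Theorem~\ref{thm:real} also bounds the length of every sequence of improving flips.
\end{remark}

\section{Worst-case instances}\label{sec:lower}

We first describe a system with signed interactions and one long forced sequence of flips. We then realize it by positive edge weights and show that $\SIP$ follows the sequence.

\subsection{A forced sequence of flips}

A \emph{spin system} has spins $\sigma_v\in\{\pm1\}$ and bonds $uv$ with weights $c_{uv}>0$ and signs $\varepsilon_{uv}\in\{\pm1\}$. A bond is \emph{satisfied} if $\varepsilon_{uv}\sigma_u\sigma_v=1$ and \emph{violated} otherwise. The \emph{stability} of $v$ is
\[
\phi_v(\sigma)=\sum_uc_{uv}\varepsilon_{uv}\sigma_u\sigma_v .
\]
The gadget and the order of flips in the next lemma are those of Michel and Scott \cite[Section 2]{MS}. Their weights grow like $8^K$ for a sequence of length $\Theta(3^K)$. To obtain \eqref{eq:intro3} we lower the weights to $O(3^K)$ and chain several copies, so we verify the lemma in full.

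\begin{lemma}\label{lem:spin}
Let $K,J\ge1$, $B=6\cdot3^K-3$ and $\ell=J(B-1)$. There is a system of $\nu=J(8K+4)$ spins, with at most four bonds per spin and integer weights at most $B$, and there are states $\sigma^0,\dots,\sigma^\ell$ with the following property. For $t<\ell$, the state $\sigma^{t+1}$ arises from $\sigma^t$ by flipping one spin. In $\sigma^t$ this spin has negative stability, and all other spins have positive stability.
\end{lemma}

\begin{proof}
Put $B_k=2\cdot3^k-3$, so that $B_1=3$, $B_{k+1}=3B_k+6$ and $B_{K+1}=B$. Signs are $+$ unless stated otherwise. A \emph{block} has levels $0,\dots,K$. Level $0$ is a bond $a_0z_0$ of weight $2$. Level $k\ge1$ is a path $a_k=v_1,v_2,\dots,v_8=z_k$ with weights
\[
3B_k+5,\quad 2B_k+4,\quad 2B_k+4,\quad B_k+3,\quad B_k+3,\quad 2,\quad 2 .
\]
On every level $k\ge0$, the first bond thus has weight $B_{k+1}-1$ and the last has weight $2$. Join $a_{k-1}$ to $v_2,v_4,v_6$ of level $k$ with weight $B_k$ and signs $+,-,+$. Join $z_{k-1}$ to $v_3,v_5,v_7$ of level $k$ with weight $1$ and signs $+,-,+$. The block has two more spins $p,q$, a bond $pq$ of weight $B$, and a bond $qa_K$ of weight $B-1$.

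Take $J$ blocks. In each, join $a_K$ with weight $1$ to its \emph{predecessor}, which is $z_K$ of the previous block, or $p$ in the case of the first block. Initially all spins $p,q$ are $-1$ and all others are $+1$. The blocks are processed in order, each by flipping the spins of the word $W_K$, where
\[
W_0=a_0z_0,\qquad W_k=v_1v_2\,W_{k-1}\,v_3v_4\,W_{k-1}\,v_5v_6\,W_{k-1}\,v_7v_8 .
\]
The word $W_k$ has length $6\cdot3^k-4$, so there are $\ell$ flips. It reverses every spin of levels $0,\dots,k$. These spins therefore have a common value whenever a copy of $W_k$ begins. At any time, each level has at most one violated path bond. We check that each spin has negative stability just before its flips and positive stability at all other times.

\emph{Spins $p,q$.} The bond $pq$ is always satisfied and outweighs the other bond, if there is one.

\emph{Spins $v_2,v_4,v_6$.} The incoming path bond outweighs the other two bonds together by $1$. It is violated exactly when the spin is about to be flipped.

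\emph{Spin $z_k$.} On each level, $\sigma_{v_3}-\sigma_{v_5}+\sigma_{v_7}=\pm1$ at all times. So the bonds that leave the level contribute at most $1$ in absolute value, and this also holds for $k=K$. The incoming path bond, of weight $2$, decides the sign as in the previous case.

\emph{Spin $a_k$ with $k<K$.} Level $k+1$ contributes $B_{k+1}\sigma_{a_k}(\sigma_{v_2}-\sigma_{v_4}+\sigma_{v_6})=\pm B_{k+1}$, which outweighs the path bond. This term is initially positive. The bracket changes sign exactly at the flips of $v_2,v_4,v_6$, which are the flips immediately preceding those of $a_k$.

\emph{Spin $a_K$.} It is flipped once. Its path bond and its bond to $q$ cancel before the flip, and their total contribution is nonnegative afterwards. The bond to the predecessor is violated just before the flip and satisfied at all other times.

\emph{Spin $v_{2j+1}$ of level $k$, for $j=1,2,3$.} Its two path bonds have equal weight, at least $2$. If both are satisfied, the stability is positive. Otherwise the time lies between the flips of $v_{2j}$ and $v_{2j+2}$, the path bonds cancel, and the bond to $z_{k-1}$ decides. Let $\xi$ be the common value at the start of the current $W_k$. This bond has sign $(-1)^{j-1}$, and its ends have values $\xi$ and $(-1)^{j-1}\xi$ until the last flip of the $j$th copy of $W_{k-1}$. That flip violates the bond, and the next flip, which is that of $v_{2j+1}$, satisfies it again.
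\end{proof}

\subsection{Realization as a balanced cut problem}

\begin{theorem}[$\SIP$: lower bound]\label{thm:lower}
For all $K,J\ge1$ there is a connected graph with positive integer edge weights,
\[
n=6J(8K+4)+1,\qquad \Delta\le6,\qquad d_1=\dots=d_n=56(6\cdot3^K-3),
\]
and a binary $\vec x^0$, such that every run of $\SIP$ from $\vec x^0$, for Cheeger cut or for Sparsest cut, needs at least
\[
2J(6\cdot3^K-4)=\Omega(nd_{\max}/\log d_{\max})
\]
iterations to reach a local minimizer. For $J=1$ this number is at least $3^{n/48}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the graph.} Take the system of Lemma~\ref{lem:spin}, and put $c_v=\sum_uc_{uv}\le4B$ and $D=28B$. We remove the signs by the usual double cover. Each spin $v$ gives two nonadjacent vertices $v^+,v^-$, its \emph{copies}. Each bond $uv$ gives two edges of weight $2c_{uv}$, namely $u^+v^+$ and $u^-v^-$ if its sign is $+$, and $u^+v^-$ and $u^-v^+$ otherwise.

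Each copy of $v$ gets its own \emph{upper anchor} and its own \emph{lower anchor}, and is joined to each with weight $D-c_v$. Arrange all upper anchors in a cycle in which the two anchors belonging to $v$ are joined with weight $c_v$, and the remaining edges have weight $D$. Do the same with the lower anchors. Finally, replace one lower edge of weight $D$ by a path with two edges of weight $D$ through a new vertex $o$.

The graph is connected, it has $6\nu+1$ vertices, $\Delta\le6$, and all weighted degrees are $2D$. Multiplying $\mu$ by a constant does not change $H_{r^k}$ or the iterates. It therefore suffices to treat $\mu_i=1$.

\textbf{Step 2: a sequence of cuts.} For $0\le t\le\ell$, let $\vec X^{2t}$ equal $\pm\sigma^t_v$ at $v^\pm$, $1$ at the upper anchors, and $-1$ at the lower anchors and at $o$. For $t<\ell$, let $\vec X^{2t+1}$ be the coordinatewise maximum of $\vec X^{2t}$ and $\vec X^{2t+2}$. Consecutive vectors differ by one flip. The two sides always have sizes $3\nu$ and $3\nu+1$. The larger side is the negative one at even times and the positive one at odd times.

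For a binary $\vec x$ put $g_i=\sum_jw_{ij}x_ix_j$. We claim that for $k<2\ell$ exactly one vertex $i$ on the larger side of $\vec X^k$ has $g_i\le0$, that it has $g_i<0$, and that flipping it gives $\vec X^{k+1}$.

An anchor belonging to $v$ has $g\ge D+c_v-(D-c_v)>0$, and $g_o>0$. At a copy, the two anchor edges cancel. Hence $g_{u^\pm}=2\phi_u(\sigma^t)$ in $\vec X^{2t}$ for every spin $u$. Let $v$ be the spin flipped at time $t$. Its two copies have $g<0$, all other vertices have $g>0$, and exactly one copy of $v$ is on the negative side. This proves the claim for $k=2t$.

In $\vec X^{2t+1}$ both copies of $v$ are positive. As they are nonadjacent, the flipped copy now has $g>0$ and the other still has $g<0$. Every other positive vertex was positive in $\vec X^{2t}$, with $g>0$. Raising one coordinate cannot decrease its $g$, because edge weights are positive. This proves the claim for $k=2t+1$.

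Each copy has one cut anchor edge. So in every $\vec X^k$,
\begin{equation}\label{eq:large}
r=T(\vec X^k)\ge\frac{2\nu(D-4B)}{3\nu}=16B,\qquad g_j\ge-8B\quad\text{for all }j .
\end{equation}

\textbf{Step 3: $\SIP$ follows the sequence.} Start at $\vec x^0=\vec X^0$, and suppose that $\vec x=\vec x^k=\vec X^k$ with $k<2\ell$. The move that sets $x_j$ to zero lowers $I^+$ by $g_j$, and so raises $P$ by $g_j$. It leaves $N$ unchanged if $j$ is on the larger side, and lowers $N$ by $1$ otherwise. Its gain is $-g_j$ in the first case and $-g_j-r<0$ in the second. By Step 2 there is exactly one improving move $\vec y$. It is at the vertex $i$ found there, and $\gamma=-g_i\le8B$.

Write $\vec s=\vec s^k=\vec u+r\vec v$ with $\vec u\in\partial I^+(\vec x)$ and $\vec v\in\partial N(\vec x)$. Since $\vec s\in\partial H_r(\vec y)$ and $r>0$, we have
\[
x_is_i=L(\vec y,\vec s)=-\gamma,\qquad \langle\vec y,\vec v\rangle=N(\vec y)=n-1 .
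\]
As $\|\vec v\|_\infty\le1$, the second identity forces $v_j=x_j$ for all $j\ne i$. The subgradient inequality for $I^+$, applied to the move at $j$, gives $x_ju_j\ge g_j$. By \eqref{eq:large}, $x_js_j\ge g_j+r\ge\gamma$ for $j\ne i$.

Thus $\vec s$ has sign vector $\vec X^{k+1}$, all $|s_j|\ge\gamma$, and $\|\vec s\|_1=\langle\vec x,\vec s\rangle+2\gamma=e+2\gamma$. Put $\tau=2\gamma/n<\gamma$. Then $\sum_j(|s_j|-\tau)=e$, so for every $\vec z\in\mathbb R^n$,
\[
L(\vec z,\vec s)+\tau\|\vec z\|_1
=\sum_j(|s_j|-\tau)(\|\vec z\|_\infty-|z_j|)+\sum_j(|s_jz_j|-s_jz_j)\ge0 .
\]
Equality holds exactly for the nonnegative multiples of $\vec X^{k+1}$. The inner problem in \eqref{eq:sip} therefore has the unique solution $\vec X^{k+1}/n$, and $\vec x^{k+1}=\vec X^{k+1}$.

By induction the first $2\ell=2J(6\cdot3^K-4)$ iterations are active. Finally, $nd_{\max}=\Theta(JK3^K)$ and $K=\Theta(\log d_{\max})$. For $J=1$ we have $n=48K+25$ and $2\ell\ge3^{K+1}\ge3^{n/48}$.
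\end{proof}

The single vertex $o$ is essential. If the subdivision is undone, the graph still has equal weighted degrees and $\Delta\le6$, but its order is even. Theorem~\ref{thm:real} then gives $\NN=O(n^3\log n)$ from every start.

\begin{remark}
Without restrictions on the graph and its weights, another algorithm is unlikely to do better. Finding a bisection of a weighted graph of odd order whose weight cannot be lowered by moving one vertex out of the larger side is PLS-complete \cite[Theorem 3]{MMRS}. Given such a graph, of total weight $W$, add weight $W+1$ between all pairs of vertices. A set $S$ with $|S|<n/2$ then has Sparsest cut value $(W+1)(n-|S|)+\cut(S)/|S|$, where $\cut$ refers to the original weights. So every flip-optimal cut is a bisection, and it solves the given instance. Computing a flip-optimal Sparsest cut is thus PLS-complete as well.
\end{remark}

\section{Conclusions}\label{sec:concl}

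We have replaced the finite convergence theorem for $\SIP_\theta$ by explicit iteration bounds. For Sparsest cut with integer weights, the worst-case number of iterations of $\SIP$ is $nd_{\max}$ up to logarithmic factors, and the same holds for Cheeger cut when the number of distinct degrees is bounded. For Sparsest cut with real weights and bounded $\Delta$, it is strongly polynomial for even $n$ and can be exponential for odd $n$. Crossing moves are the only source of the exponential behavior.

Several questions remain. We do not know whether the factor $\kappa_d$ for Cheeger cut or the term $\eta^{-1}$ in Theorem~\ref{thm:theta} is necessary, or whether $2^\Delta$ in Theorem~\ref{thm:real} can be replaced by a polynomial. Our lower bound covers only $\theta=1$. The question of an approximation ratio, raised in \cite{SY}, is not addressed here.

\end{document}
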